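# An arcsine law for oversampled Fourier and Legendre frames on smooth domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function can be approximated in a frame by solving a Gram system whose singular values below a threshold $\epsilon$ are discarded. The square system is accurate to order $\sqrt\epsilon$, and a sufficiently tall one to order $\epsilon$. We determine what happens in between for the Fourier and Legendre bases of a cube restricted to a $C^1$ subdomain. Take unknowns up to degree $n$ and inner products up to degree $\gamma n$. For fixed $\gamma>1$, fixed small $\epsilon$ and all large $n$, the condition number has order $\epsilon^{-\beta}$ and the worst-case accuracy has order $\epsilon^{1-\beta}$, up to an explicit logarithmic factor, where
$$\beta=\frac1\pi\arcsin\frac1\gamma .$$
The exponent does not depend on the dimension or the domain. No method does better in the worst case from the same data with noise of size $\epsilon$.

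For the Fourier frame we prove more. On an interval, the law holds once $n\ge\log^2(1/\epsilon)$. On a Lipschitz domain, the condition number is at most $C\epsilon^{-C/\gamma}$ for every $n$. The arcsine law itself can fail on such domains: for any fixed $\gamma$, a sufficiently sharp planar corner brings the worst-case accuracy exponent arbitrarily close to $1/2$.

**Keywords.** frames, oversampling, ill-conditioning, uneven sections, harmonic measure

**AMS subject classifications.** 42C15, 41A10, 30C85, 65T40

## 1 Introduction

Restricting an orthonormal basis of a cube to a subdomain produces a frame. This is a simple way to approximate functions on complicated geometries, but the resulting linear systems are extremely ill-conditioned. Adcock and Huybrechs [1] showed that regularization at a level $\epsilon$ nevertheless gives accuracy of order $\sqrt\epsilon$, and that adding enough rows to the system improves this to order $\epsilon$. This paper asks how much of that improvement a given number of rows provides.

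### 1.1 Finite and uneven sections

Let $D=(-1,1)^d$, and let $\Omega$ be a nonempty open set with $\overline\Omega\subset D$. Let $\{\phi_k\}$ be the Fourier or Legendre basis of $L^2(D)$, and let $I_n$ be the set of indices of degree at most $n$ (see §2.1). For $m\ge n$ put $N=|I_n|$, $M=|I_m|$ and
$$\mathcal T_nz=\sum_{k\in I_n}z_k\phi_k,\qquad G_{m,n}=\{\langle\phi_k,\phi_j\rangle_{\Omega}\}_{j\in I_m,\,k\in I_n}\in\mathbb C^{M\times N}.$$
The subscript $\Omega$ refers to $L^2(\Omega)$. The matrix is a *finite section* of the Gram operator if $m=n$, and an *uneven section* if $m>n$. Let $G^\epsilon_{m,n}$ be obtained by setting its singular values that are at most $\epsilon$ to zero. The regularized approximation of $f\in L^2(\Omega)$ is
$$\mathcal P^\epsilon_{m,n}f=\mathcal T_n(G^\epsilon_{m,n})^\dagger y,\qquad y=\{\langle f,\phi_j\rangle_\Omega\}_{j\in I_m}.$$

Following [2], define
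$$\kappa^\epsilon_{m,n}=\max_{\|y\|=1}\|\mathcal T_n(G^\epsilon_{m,n})^\dagger y\|_\Omega,\qquad \lambda^\epsilon_{m,n}=\frac1\epsilon\max_{\|z\|=1}\|\mathcal T_nz-\mathcal P^\epsilon_{m,n}\mathcal T_nz\|_\Omega .$$
Thus $\kappa$ is the absolute condition number, and $\epsilon\lambda$ is the worst error on expansions with unit coefficient norm. These constants control the error for general $f$ through the bound [2, §3]
$$\|f-\mathcal P^\epsilon_{m,n}f\|_\Omega\le(1+\kappa^\epsilon_{m,n})\|f-\mathcal T_nz\|_\Omega+\epsilon\lambda^\epsilon_{m,n}\|z\|,\qquad z\in\mathbb C^N.$$

### 1.2 Motivations

It is shown in [2] that $\kappa,\lambda\le\epsilon^{-1/2}$ for all $m\ge n$, and that both constants have upper limit at most $1$ as $m\to\infty$ with $n$ fixed. In computations, however, one fixes the ratio $\gamma=m/n$ and increases $n$. The experiments in [1, §6] show a large gain for quite modest $\gamma$, and neither estimate accounts for it.

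So what power of $\epsilon$ is attained for a given $\gamma$? The exponent might jump from $1/2$ to $1$ as soon as $\gamma>1$. It might stay at $1/2$ with a better constant. It might also depend on the shape of $\Omega$ and its distance from $\partial D$.

### 1.3 Overview and main results

For $\gamma>1$ and $0<\epsilon\le1$, set
$$\beta=\frac1\pi\arcsin\frac1\gamma,\qquad \Lambda(\gamma,\epsilon)=\frac{\epsilon^{-\beta}}{\big(1+\sin(2\pi\beta)\log(1/\epsilon)\big)^{1/4}}. \tag{1.1}$$
Our main result is Theorem 4.1. If $\Omega$ has $C^1$ boundary and $\epsilon$ is below an absolute constant, then for all sufficiently large $n$,
$$\kappa^\epsilon_{\gamma n,n}\asymp\Lambda(\gamma,\epsilon),\qquad \epsilon\lambda^\epsilon_{\gamma n,n}\asymp\epsilon\,\Lambda(\gamma,\epsilon). \tag{1.2}$$
The implied constants are absolute, except that the lower constant for $\lambda$ depends on $\gamma$. Moreover, $\epsilon\Lambda$ is the order of the smallest worst-case error of any method that recovers expansions with coefficient norm at most one from these data with noise of norm at most $\epsilon$. Some values of the exponent are as follows.

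| $\gamma$ | $\to1$ | $2/\sqrt3$ | $\sqrt2$ | $2$ | $4$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| $1-\beta$ | $1/2$ | $2/3$ | $3/4$ | $5/6$ | $0.919\ldots$ | $1$ |

Since $\beta$ has infinite slope at $\gamma=1$, a little oversampling is very effective. An increase of about 15% in the degree of the data recovers a third of the lost digits. On the other hand, no fixed $\gamma$ recovers all of them.

The remaining results concern the Fourier frame.

- On an interval, (1.2) holds for small $\epsilon$ as soon as $n\ge\log^2(1/\epsilon)$, with constants depending on the interval and $\gamma$ (Theorem 5.1).
- On a Lipschitz domain, $\kappa,\lambda\le C\epsilon^{-C/\gamma}$ for every $n$. The two constants are bounded uniformly in $n$ as $\epsilon\to0$ exactly when $\gamma\gtrsim\log(1/\epsilon)$ (Theorem 6.1).
- The $C^1$ hypothesis cannot be weakened to Lipschitz, because the law fails at sufficiently sharp planar corners (Theorem 6.2).
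- On a Lipschitz domain and for large $n$, a suitable choice of $(1+\eta)N$ nonconsecutive rows reduces the loss to a power of $\log(1/\epsilon)$ (Proposition 6.3).

These are worst-case statements. We do not claim that the error for one fixed function with exact data stalls at $\epsilon\Lambda$.

### 1.4 Relation to existing work

For these frames at a fixed ratio $\gamma$, the best previous bound we know that is uniform in $n$ is the estimate $\epsilon^{-1/2}$ of [2]. Fourier extensions from closely related Fourier data were studied numerically in [4, 5].

More has been done for point samples, which lead to a different matrix. A power law in $\epsilon$ for equispaced Fourier extensions was conjectured in [3]. Adcock and Shadrin [6] proved that an oversampling factor of order $\log(1/\epsilon)$ suffices for univariate polynomial frames with equispaced samples. Theorem 6.1 is similar in spirit. Random samples are treated in [10].

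Two-constants estimates are a classical tool in analytic continuation [12]. Grabovsky and Hovsepyan [9] obtained sharp pointwise bounds of this type for Hardy functions that are small on a boundary interval, using a multiplier like the one in §3. Our extremal problem differs in that it concerns the norm on the whole line of a Cauchy integral whose density has prescribed support. For other stability questions about truncated Hilbert transforms, see [7].

The passage from half-spaces to domains in §4 adapts the familiar method of localizing with a quadratic partition of unity [8, Chapter 3].

## 2 Preliminaries

### 2.1 The frames

The degree $n$ may be any real number $n\ge1$. We consider two cases.

**Fourier frame.** Here $\phi_k(t)=2^{-d/2}e^{i\pi k\cdot t}$ and $I_n=nK\cap\mathbb Z^d$. The set $K$ is a fixed *symmetric body*, meaning a compact convex set with nonempty interior and $K=-K$.

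**Legendre frame.** Here $\phi_k$, $k\in\mathbb N_0^d$, are the tensor products of orthonormal Legendre polynomials, and $I_n=\{k:\max_ik_i\le n\}$.

In both cases $M/N\to\gamma^d$ if $m=\gamma n$ and $n\to\infty$.

An unmarked function norm is the $L^2$ norm on the whole ambient space, $D$ or $\mathbb R^d$, and $\|\cdot\|_E$ is the norm on $E$. We write $\chi_E$ for an indicator function, $\chi=\chi_\Omega$, $\operatorname{sinc}x=\sin(x)/x$ and
$$s=\log(1/\epsilon).$$
Positive constants $c,C$ may change from line to line.

### 2.2 A single constant for accuracy and conditioning

For $x>0$, let $Q_x$ be the orthogonal projection of $L^2(D)$ onto $\operatorname{span}\{\phi_k:k\in I_x\}$. If $p=\mathcal T_nz$, then $\|z\|=\|p\|$ and $\|G_{m,n}z\|=\|Q_m\chi p\|$. Define
$$\mu^\epsilon_{m,n}=\max_{0\ne p\in\operatorname{Ran}Q_n}\frac{\|\chi p\|}{\big(\|Q_m\chi p\|^2+\epsilon^2\|p\|^2\big)^{1/2}}. \tag{2.1}$$
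We drop the indices $m,n$ in the next two lemmas.

**Lemma 2.1.** *The following hold.*

1. *$\max\{\kappa^\epsilon,\lambda^\epsilon\}\le\sqrt2\,\mu^\epsilon$.*
2. *$\mu^\delta\le\kappa^\epsilon+(\epsilon/\delta)\lambda^\epsilon$ for every $\delta>0$.*
3. *The optimal worst-case error*
$$\mathcal E^\epsilon=\inf_{\mathcal R:\mathbb C^M\to L^2(\Omega)}\ \sup\big\{\|\mathcal T_nz-\mathcal R(y)\|_\Omega:\ \|z\|\le1,\ \|y-Gz\|\le\epsilon\big\},$$
*where $\mathcal R$ ranges over all maps, satisfies $\epsilon\mu^\epsilon\le\mathcal E^\epsilon\le2\sqrt2\,\epsilon\mu^\epsilon$.*

*Proof.* Let $Z$ be the span of the right singular vectors of $G$ with singular value greater than $\epsilon$. Then
$$\kappa^\epsilon=\max_{0\ne z\in Z}\frac{\|\mathcal T_nz\|_\Omega}{\|Gz\|},\qquad\lambda^\epsilon=\max_{0\ne z\in Z^\perp}\frac{\|\mathcal T_nz\|_\Omega}{\epsilon\|z\|},$$
where an empty maximum is zero. We have $\epsilon\|z\|\le\|Gz\|$ on $Z$ and the reverse inequality on $Z^\perp$. This gives part 1.

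The spaces $GZ$ and $GZ^\perp$ are orthogonal. Splitting an arbitrary $z$ therefore gives $\|\mathcal T_nz\|_\Omega\le\kappa^\epsilon\|Gz\|+\epsilon\lambda^\epsilon\|z\|$, which proves part 2.

In part 3, the truncated SVD has error at most $\epsilon(\kappa^\epsilon+\lambda^\epsilon)$. Conversely, scale a maximizer $p=\mathcal T_nz$ of (2.1) so that the denominator is $\epsilon$. The datum $y=0$ is admissible for both $z$ and $-z$, so one of them incurs error at least $\|p\|_\Omega=\epsilon\mu^\epsilon$. ∎

In particular, $\max\{\kappa,\lambda\}\asymp\mu$. When $\mu$ follows a power law, each constant separately has this order.

**Lemma 2.2.** *Given $\gamma>1$ and $A\ge1$, there are $R_1=R_1(A)\ge1$ and $R_2=R_2(A,\gamma)\ge1$ with the following property. Suppose that $\epsilon\le1/R_1$ and*
$$A^{-1}\Lambda(\gamma,\delta)\le\mu^\delta\le A\Lambda(\gamma,\delta)\qquad\text{for }\delta\in\{\epsilon/R_2,\ \epsilon,\ R_1\epsilon\}.$$
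*Then $\kappa^\epsilon\ge\Lambda(\gamma,\epsilon)/R_1$ and $\lambda^\epsilon\ge\Lambda(\gamma,\epsilon)/R_2$.*

*Proof.* For $R\ge1$ and $\delta\le1$, (1.1) gives
$$R^\beta(1+\log R)^{-1/4}\le\frac{\Lambda(\gamma,\delta/R)}{\Lambda(\gamma,\delta)}\le R^{1/2}.$$
Hence, by Lemma 2.1,
$$R_1\kappa^\epsilon\ge R_1\mu^{R_1\epsilon}-\sqrt2\mu^\epsilon\ge\big(A^{-1}R_1^{1/2}-\sqrt2A\big)\Lambda(\gamma,\epsilon),$$
$$R_2\lambda^\epsilon\ge\mu^{\epsilon/R_2}-\sqrt2\mu^\epsilon\ge\big(A^{-1}R_2^\beta(1+\log R_2)^{-1/4}-\sqrt2A\big)\Lambda(\gamma,\epsilon).$$
Choose $R_1$ and $R_2$ so that both brackets are at least $1$. ∎

## 3 Half-lines and half-spaces

At the scale $1/n$, a smooth boundary is nearly flat and an expansion of degree $n$ is nearly bandlimited. In this section we solve the resulting model problem.

Let $B_S$ be the orthogonal projection of $L^2(\mathbb R^d)$ onto the functions whose Fourier transform $\int f(x)e^{-i\xi\cdot x}dx$ is supported in $S$. For a measurable set $E$ and a symmetric body $S$, define
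$$\mu(E,S;\gamma,\epsilon)=\sup_{0\ne f\in\operatorname{Ran}B_S}\frac{\|\chi_Ef\|}{\big(\|B_{\gamma S}\chi_Ef\|^2+\epsilon^2\|f\|^2\big)^{1/2}},$$
and put
$$\mu_*(\gamma,\epsilon)=\mu\big((0,\infty),[-1,1];\gamma,\epsilon\big).$$
By translation, reflection, dilation and modulation, the same constant $\mu_*$ applies to any half-line and any two concentric frequency intervals with length ratio $\gamma$.

### 3.1 The half-line

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that*
$$c\,\Lambda(\gamma,\epsilon)\le\mu_*(\gamma,\epsilon)\le C\Lambda(\gamma,\epsilon),\qquad\gamma>1,\quad0<\epsilon\le1.$$
*For fixed $\epsilon$, the function $\mu_*$ is continuous in $\gamma>1$.*

*Proof.* **Step 1: reformulation.** Let $\Pi$ be the orthogonal projection of $L^2(\mathbb R)$ onto the Hardy space $H^2(\mathbb C_+)$. The Cauchy integral
$$F(z)=\frac1{2\pi i}\int\frac{g(\xi)}{\xi-z}\,d\xi$$
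of $g\in L^2(\mathbb R)$ has upper and lower boundary values $F_+=\Pi g$ and $F_-=\Pi g-g$. Conversely, a function that belongs to $H^2$ in both half-planes is the Cauchy integral of its jump.

After a Fourier transform and a reflection,
$$\mu_*=\sup_{0\ne g\in L^2(J)}\frac{\|\Pi g\|}{\big(\|\Pi g\|_{J'}^2+\epsilon^2\|g\|^2\big)^{1/2}}, \tag{3.1}$$
with $J=[-1,1]$ and $J'=[-\gamma,\gamma]$. For $|\xi|>1$ we have $|\Pi g(\xi)|\le\|g\|/(|\xi|-1)$. A small change in $\gamma$ therefore changes the denominator by a small relative amount, uniformly in $g$. This proves continuity.

Real Möbius maps of positive determinant act unitarily on $L^2(\mathbb R)$ by weighted composition and preserve both Hardy spaces. Applying $\xi\mapsto(\gamma+\xi)/(\gamma-\xi)$, we may assume in (3.1) that
$$J'=[0,\infty),\qquad J=[a^{-2},a^2],\qquad a=\sqrt{\frac{\gamma+1}{\gamma-1}}.$$

**Step 2: a harmonic measure.** On the complement of $\Sigma=[-a,-1/a]$, use the principal logarithm to define
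$$h(\zeta)=\frac1{\pi i}\operatorname{Log}\frac{\zeta+1/a}{\zeta+a},\qquad\omega=\operatorname{Re}h.$$
Then $0<\omega<1$ in $\mathbb C_+$ and $-1<\omega<0$ in $\mathbb C_-$. Also $\omega=0$ on $\mathbb R\setminus\Sigma$, while $\omega=1$ on the upper side of $\Sigma$ and $\omega=-1$ on its lower side.

Since $(a-1/a)/2=(\gamma^2-1)^{-1/2}=\tan\pi\beta$, a direct computation gives
$$\tan\big(\pi\omega(ie^u)\big)=\frac{\tan\pi\beta}{\cosh u},\qquad u\in\mathbb R.$$
Thus $\rho(u)=\beta-\omega(ie^u)$ vanishes at $0$ and increases with $|u|$. Moreover,
$$\tan\pi\rho(u)=\frac{\tan(\pi\beta)(\cosh u-1)}{\cosh u+\tan^2\pi\beta}.$$
Writing $b=\sin2\pi\beta$, we obtain
$$c\,bu^2\le\rho(u)\le Cbu^2,\qquad|u|\le1. \tag{3.2}$$

**Step 3: the upper bound.** Let $F$ be the Cauchy integral of $g\in L^2(J)$. For $z\notin[0,\infty)$, take $\sqrt z\in\mathbb C_+$ and set
$$W(z)=F(z)\,e^{-sh(\sqrt z)}.$$
The exponential has modulus at most $1$, so $W$ belongs to $H^2$ in both half-planes. Hence $W$ is the Cauchy integral of its jump $\tilde g$, which is supported in $J'$.

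On $J'$ we have $|W_+|=|\Pi g|$. On $J'\setminus J$ we have $|W_-|=|\Pi g|$, and on $J$ we have $|W_-|=\epsilon|\Pi g-g|$. Therefore
$$\|\tilde g\|\le2\|\Pi g\|_{J'}+\epsilon\|g\|. \tag{3.3}$$

Put $v(u)=2e^{2u}|W(-e^{2u})|^2$. Then $\int v\,du\le\|\Pi\tilde g\|^2\le\|\tilde g\|^2$. The Cauchy–Schwarz inequality gives $|W(-x)|^2\le\|\tilde g\|^2/(4\pi^2x)$ for $x>0$, so also $v\le\|\tilde g\|^2$ pointwise. Using (3.2) and splitting the integral at $|u|=1$, we find
$$\|\Pi g\|^2_{(-\infty,0)}=e^{2s\beta}\int e^{-2s\rho(u)}v(u)\,du\le e^{2s\beta}\|\tilde g\|^2\min\Big\{1,\ \frac C{\sqrt{bs}}+e^{-cbs}\Big\}\le C\Lambda^2\|\tilde g\|^2.$$
Since $b\le2\pi\beta$, we also have
$$\Lambda\ge e^{s\beta}(1+2\pi s\beta)^{-1/4}\ge c. \tag{3.4}$$
Adding $\|\Pi g\|_{J'}^2$ and using (3.3) proves the upper bound.

**Step 4: the lower bound.** A real $g$ has $\|\Pi g\|^2=\|g\|^2/2$, so $\mu_*\ge1/\sqrt3$. We may therefore assume that $s\beta$ exceeds a large absolute constant.

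The natural candidate $e^{sh(\sqrt z)}$ is not admissible, because it jumps across $J'\setminus J$. We remove that jump by adding the two branches of the square root, as in the usual formula for Chebyshev polynomials. Let
$$q(\zeta)=\left(\frac{e^{sh(\zeta)/2}-e^{sh(-i)/2}}{\zeta+i}\right)^2,\qquad F(\zeta^2)=q(\zeta)+q(-\zeta).$$
The singularity of $q$ at $-i$ is removable. Thus $F$ is bounded and analytic on $\mathbb C\setminus J$, and is $O(1/|z|)$ at infinity. It is consequently the Cauchy integral of $g=F_+-F_-\in L^2(J)$.

For $x>0$, the value $F_+(x)$ involves the points $\sqrt x+i0$ and $-\sqrt x-i0$. At both of them $\omega\le0$. For $F_-(x)$ we use only $\omega\le1$. This gives
$$|F_+(x)|\le\frac8{1+x},\qquad|F_-(x)|\le\frac{8}{\epsilon(1+x)}.$$
The denominator in (3.1) is therefore at most $C$.

The maximum principle gives $|q|\le4$ in $\mathbb C_-$. If $|u|\le(1+bs)^{-1/2}$, then $s\rho(u)\le C$ by (3.2). Since $s\beta$ is large,
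$$|F(-e^{2u})|\ge|q(ie^u)|-4\ge\frac{(e^{(s\beta-C)/2}-1)^2}{(1+e)^2}-4\ge c\,e^{s\beta}.$$
Integrating over these $u$ gives $\|\Pi g\|\ge c\Lambda$. ∎

**Remark 3.2.** In the original coordinates, $\beta$ is the harmonic measure at infinity of one side of $[-1,1]$ in the complement of $[-\gamma,\gamma]$:
$$\beta=\frac12\int_{-1}^1\frac{d\xi}{\pi\sqrt{\gamma^2-\xi^2}}.$$
The data control the Cauchy integral on all of the slit except this one side of $[-1,1]$. There, only the coefficient bound is available.

### 3.2 Half-spaces

**Proposition 3.3.** *For every half-space $H$, every symmetric body $S\subset\mathbb R^d$ and every $\gamma>1$, we have $\mu(H,S;\gamma,\epsilon)=\mu_*(\gamma,\epsilon)$.*

*Proof.* We may assume that $H=\{x_1>0\}$. A Fourier transform in the other variables separates the problem into half-line problems. Their two frequency intervals are the chords cut from $S$ and $\gamma S$ by a line parallel to the first axis.

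If $\xi_-$ and $\xi_+$ are the endpoints of a chord of $S$, then symmetry and convexity give
$$\tfrac{\gamma+1}2\,\xi_\pm-\tfrac{\gamma-1}2\,\xi_\mp\in\gamma S.$$
So the chord of $\gamma S$ contains the concentric $\gamma$-fold dilate of the chord of $S$. Squaring the half-line inequality and integrating over the lines gives $\mu\le\mu_*$.

Let $[-r,r]$ be the chord of $S$ through the origin, and let $0<\eta<1$. On all sufficiently nearby lines, the chord of $S$ contains $(1-\eta)[-r,r]$, and the chord of $\gamma S$ lies in $(1+\eta)\gamma[-r,r]$. Product test functions with spectrum on these lines give
$$\mu\ge\mu_*\Big(\gamma\,\frac{1+\eta}{1-\eta},\epsilon\Big).$$
Let $\eta\to0$ and use continuity. ∎

## 4 The arcsine law on smooth domains

We can now state the main result.

**Theorem 4.1.** *Let $\Omega$ be a $C^1$ domain with $\overline\Omega\subset D$, and consider either frame of §2.1. For fixed $\gamma>1$ and $0<\epsilon\le1$,*
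$$\lim_{n\to\infty}\mu^\epsilon_{\gamma n,n}=\mu_*(\gamma,\epsilon). \tag{4.1}$$
*Moreover, there are absolute constants $c,C,\epsilon_0>0$, and a constant $c_\gamma>0$ depending only on $\gamma$, such that for each $\epsilon\le\epsilon_0$ and all sufficiently large $n$,*
$$c\Lambda\le\kappa^\epsilon_{\gamma n,n}\le C\Lambda,\qquad c_\gamma\Lambda\le\lambda^\epsilon_{\gamma n,n}\le C\Lambda,\qquad c\,\epsilon\Lambda\le\mathcal E^\epsilon_{\gamma n,n}\le C\epsilon\Lambda .$$
*Here $\Lambda=\Lambda(\gamma,\epsilon)$. The required size of $n$ may depend on $\Omega$, the frame, $\gamma$ and $\epsilon$.*

The second assertion follows from (4.1), Theorem 3.1 and Lemmas 2.1 and 2.2. The rest of this section proves (4.1).

### 4.1 Two properties of the bases

For $x\in D$, let $S_x=\pi K$ in the Fourier case. In the Legendre case, let
$$S_x=\{\xi:|\xi_i|\le(1-x_i^2)^{-1/2},\ i=1,\dots,d\}.$$

**Lemma 4.2.** *Both bases have the following properties.*

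1. *If $x_n\to x\in D$ and $\alpha>0$, then the integral kernel of $Q_{\alpha n}$ satisfies*
$$n^{-d}Q_{\alpha n}\Big(x_n+\frac un,\,x_n+\frac vn\Big)\to\frac1{(2\pi)^d}\int_{\alpha S_x}e^{i\xi\cdot(u-v)}d\xi$$
*locally uniformly in $u,v$. The limit is the kernel of $B_{\alpha S_x}$.*
2. *For $0<\alpha<\alpha'$ there are operators $V=V_n$, diagonal in the basis, such that $Q_{\alpha n}\le V\le Q_{\alpha'n}$ and*
$$\|[V,e^{i\pi k\cdot t}]\|\le C|k|/n,\qquad k\in\mathbb Z^d,$$
*with $C$ independent of $n$ and $k$.*

*Proof.* In the Fourier case, part 1 is the convergence of a Riemann sum. In the Legendre case it is a tensor product of the classical bulk limit for the univariate Christoffel–Darboux kernel,
$$\frac1nQ_n\Big(x+\frac un,x+\frac vn\Big)\to\frac{\sin\big((u-v)/\sqrt{1-x^2}\big)}{\pi(u-v)}.$$
This limit is locally uniform in $x\in(-1,1)$ and $u,v\in\mathbb R$; see [11].

For part 2, let $|\cdot|_*$ be the norm with unit ball $K$ in the Fourier case, and the maximum norm in the Legendre case. Set $V\phi_j=\vartheta(|j|_*/n)\phi_j$, where $\vartheta$ equals $1$ up to $\alpha$, equals $0$ from $\alpha'$ on, and is linear in between.

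In the Fourier case, multiplication by $e^{i\pi k\cdot t}$ shifts indices by $k$, and the bound is immediate. In the Legendre case, the three-term recurrence writes multiplication by $t_i$ as the sum of two bounded weighted shifts of step one. Hence $\|[V,t_i]\|\le C/n$. Now use $\|[V,e^{iX}]\|\le\|[V,X]\|$, which holds for bounded self-adjoint $X$ by Duhamel's formula. ∎

Given centres $x_n$, we use the isometries $U_n:L^2(D)\to L^2(\mathbb R^d)$ defined by $U_nf(u)=n^{-d/2}f(x_n+u/n)$, with $f$ extended by zero.

### 4.2 The lower bound

**Proposition 4.3.** *For any $\Omega$, suppose that $x\in D$ and $\chi_{n(\Omega-x)}\to\chi_E$ in $L^1_{\rm loc}$. Then*
$$\liminf_{n\to\infty}\mu^\epsilon_{\gamma n,n}\ge\mu(E,S_x;\gamma,\epsilon).$$

*Proof.* Take $x_n=x$. By Lemma 4.2, $U_nQ_{\alpha n}U_n^*\to B_{\alpha S_x}$ weakly. All these operators are orthogonal projections, so the convergence is strong. Multiplication by $\chi_{n(\Omega-x)}$ also converges strongly, to multiplication by $\chi_E$.

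Given $f\in\operatorname{Ran}B_{S_x}$, put $p_n=Q_nU_n^*f$. Then
$$U_np_n\to f,\qquad U_n\chi p_n\to\chi_Ef,\qquad U_nQ_{\gamma n}\chi p_n\to B_{\gamma S_x}\chi_Ef.$$
Insert $p_n$ in (2.1) and take the supremum over $f$. ∎

At a boundary point of a $C^1$ domain, $E$ is a half-space. Proposition 3.3 therefore gives the lower bound in (4.1).

### 4.3 The upper bound

Fix $1<\alpha<\alpha'<\gamma$ and $R\ge1$, and put $\nu=\mu_*(\alpha'/\alpha,\epsilon)$.

**Lemma 4.4.** *Let $\Omega$ be a $C^1$ domain. There are numbers $\delta_n\to0$ such that*
$$\|\chi f\|\le\nu\big(\|Q_{\alpha'n}\chi f\|^2+\epsilon^2\|f\|^2\big)^{1/2}+(1+\nu)\|f-Q_{\alpha n}f\|+\delta_n\|f\| \tag{4.2}$$
*for every $f\in L^2(D)$ supported in a ball of radius $R/n$ that meets $\Omega$.*

*Proof.* Suppose not. Then, along a sequence $n\to\infty$, there are unit vectors $f_n$ violating (4.2) with a fixed positive number in place of $\delta_n$. We may assume that the centres $x_n$ of the balls converge to some $x\in\overline\Omega$.

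Put $g_n=U_nf_n$, $S=S_x$ and $\chi_n=\chi_{n(\Omega-x_n)}$. Since the boundary is $C^1$, along a subsequence $\chi_n\to\chi_H$ in $L^1(\{|u|\le R\})$ for some half-space $H$, which may contain the whole ball. Outside this ball, redefine $\chi_n$ to equal $\chi_H$. This does not change $\chi_ng_n$.

Let $g_n'=B_{\alpha S}g_n$ and $r_n=\|g_n-g_n'\|$. The functions $g_n'$ are bandlimited with norm at most $1$, so they are uniformly bounded. Hence $\|(\chi_n-\chi_H)g_n'\|\to0$, and
$$\|\chi_ng_n-\chi_Hg_n'\|\le r_n+o(1).$$
Applying Proposition 3.3 to $g_n'$, we obtain
$$\|\chi_ng_n\|\le\nu\big(\|B_{\alpha'S}\chi_ng_n\|^2+\epsilon^2\big)^{1/2}+(1+\nu)r_n+o(1).$$

The kernels in Lemma 4.2 converge uniformly on $|u|,|v|\le R$, and the squared norm of a projected function is the quadratic form of the projection. Consequently,
$$r_n^2=\|f_n-Q_{\alpha n}f_n\|^2+o(1),\qquad\|B_{\alpha'S}\chi_ng_n\|^2=\|Q_{\alpha'n}\chi f_n\|^2+o(1).$$
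This contradicts the choice of $f_n$. ∎

*Proof of the upper bound in (4.1).* Fix a real $\psi\in C_c^\infty(\{|u|<1\})$ with $\|\psi\|=1$. For $y\in D$ and large $n$, let $\psi_y$ be the $2$-periodization of $(n/R)^{d/2}\psi(n(t-y)/R)$. Its Fourier series satisfies
$$\psi_y(t)=2^{-d/2}\sum_kc_ke^{i\pi k\cdot(t-y)},\qquad\sum_k|c_k|^2=1,\qquad\sum_k|k|^2|c_k|^2\le\frac{Cn^2}{R^2}.$$
For $f\in L^2(D)$ and $V$ as in Lemma 4.2, Parseval's identity in $y$ gives
$$\int_D\|\psi_yf\|^2dy=\|f\|^2,\qquad\int_D\|[V,\psi_y]f\|^2dy=\sum_k|c_k|^2\|[V,e^{i\pi k\cdot t}]f\|^2\le\frac C{R^2}\|f\|^2. \tag{4.3}$$

Choose such operators $V$ and $V'$ for the pairs $(1,\alpha)$ and $(\alpha',\gamma)$ respectively. If $p\in\operatorname{Ran}Q_n$, then $Vp=p$. Also $(I-Q_{\alpha n})V=0$ and $Q_{\alpha'n}V'=Q_{\alpha'n}$. Therefore
$$\|(I-Q_{\alpha n})\psi_yp\|\le\|[V,\psi_y]p\|,\qquad\|Q_{\alpha'n}\chi\psi_yp\|\le\|\psi_yV'\chi p\|+\|[V',\psi_y]\chi p\|.$$

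For large $n$, inequality (4.2) holds for every $f=\psi_yp$, because either Lemma 4.4 applies or $\chi f=0$. Take $L^2$ norms in $y$, and use (4.3) and $\|V'\chi p\|\le\|Q_{\gamma n}\chi p\|$. The result is
$$\|\chi p\|\le\nu\big(\|Q_{\gamma n}\chi p\|^2+\epsilon^2\|p\|^2\big)^{1/2}+\Big(\frac{C(1+\nu)}R+\delta_n\Big)\|p\|.$$
Thus $\limsup_n\mu^\epsilon_{\gamma n,n}\le\nu+C(1+\nu)/(R\epsilon)$, with $C$ independent of $R$. Let $R\to\infty$, and then $\alpha\to1$ and $\alpha'\to\gamma$. Continuity of $\mu_*$ completes the proof. ∎

**Remark 4.5.** The constant $\mu$ increases when columns are added and decreases when rows are added. Hence (4.1) is unaffected by changes of size $o(n)$ in the degrees. In particular, it covers the half-open cubes of frequencies used in [1, Example 1].

## 5 Finite truncations on an interval

The compactness argument above does not say how large $n$ must be. On an interval, explicit localization shows that a polylogarithmic degree is enough.

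**Theorem 5.1.** *Consider the Fourier frame with $d=1$ and $K=[-1,1]$. Let $\Omega$ be an interval and let $\gamma>1$. There is $C=C(\Omega,\gamma)$ such that, for $0<\epsilon\le1$ and $n\ge C(1+s)$,*
$$\big|\log\mu^\epsilon_{\gamma n,n}-\log\Lambda(\gamma,\epsilon)\big|\le C+\frac{C(1+s)^2}n. \tag{5.1}$$
*Moreover, there is $\epsilon_1(\Omega,\gamma)>0$ such that (1.2) holds whenever $\epsilon\le\epsilon_1$ and $n\ge\log^2(1/\epsilon)$, with constants depending only on $\Omega$ and $\gamma$.*

*Proof.* Identify $D$ with $\mathbb R/2\mathbb Z$ and translate so that $\Omega=(0,w)$, where $0<w<2$. The periodic function $\chi$ agrees with $\chi_+=\chi_{(0,\infty)}$ on $(w-2,w)$. Write $B_x=B_{[-\pi x,\pi x]}$, $m=\gamma n$ and $r=\frac18\min\{w,2-w\}$.

**Step 1: a window.** Let $\varphi$ be the multiple of $\operatorname{sinc}(et/r)^{2j}$ with integral $1$. Since $\int\operatorname{sinc}^{2j}\ge c/\sqrt j$, we have $\int_{|t|>x}\varphi\le C(ex/r)^{1-2j}$. Take $j=\lceil s\rceil+j_0$, with $j_0$ a large absolute integer. Then
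$$\int_{|t|>x}\varphi\le\frac{\epsilon r}{2x},\qquad x\ge r,$$
and $\varphi$ has spectrum in $[-\pi\ell,\pi\ell]$ for some $\ell\le C(1+s)$. The hypothesis on $n$ lets us assume that $n>\ell$ and $m-\ell>n+\ell$.

Set $\psi=\varphi*\chi_{[-r,\,w/2+r]}$ and $\psi_+=\varphi*\chi_{[w/2+r,\,\infty)}$. Both take values in $[0,1]$, and
$$\psi\ge\tfrac12\ \text{ on }[0,w/2],\qquad\psi(t)\le\frac{C\epsilon}{1+|t|}\ \text{ off }(w-2,w),$$
$$\psi_+\le\epsilon\ \text{ on }(-\infty,0),\qquad|1-\psi-\psi_+|\le\epsilon\ \text{ on }(0,\infty).$$

Define $\mathcal A:L^2(\mathbb R/2\mathbb Z)\to L^2(\mathbb R)$ by $\mathcal Ap=\psi p$. Its adjoint maps $f$ to the periodization of $\psi f$. The bounds on $\psi$ and its spectrum give
$$\|\mathcal A\|\le C,\qquad\|\chi_+\mathcal A-\mathcal A\chi\|\le C\epsilon,$$
$$\mathcal AQ_x=B_{x+\ell}\mathcal AQ_x,\qquad B_{x-\ell}\mathcal A=B_{x-\ell}\mathcal AQ_x\qquad(x>\ell). \tag{5.2}$$

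**Step 2: the upper bound.** Let $p\in\operatorname{Ran}Q_n$ and $f=\mathcal Ap$. Then $f\in\operatorname{Ran}B_{n+\ell}$, and
$$\|f\|\le C\|p\|,\qquad\|\chi_+f\|\ge\tfrac12\|p\|_{(0,w/2)},\qquad\|B_{m-\ell}\chi_+f\|\le C\|Q_m\chi p\|+C\epsilon\|p\|.$$
The other half of $\Omega$ is treated by reflection. Hence
$$\mu^\epsilon_{m,n}\le C\mu_*\Big(\frac{m-\ell}{n+\ell},\epsilon\Big). \tag{5.3}$$

**Step 3: the lower bound.** Put $\nu=\mu_*\big(\frac{m+\ell}{n-\ell},\epsilon\big)$. Choose $f\in\operatorname{Ran}B_{n-\ell}$ with
$$\|B_{m+\ell}\chi_+f\|^2+\epsilon^2\|f\|^2=1,\qquad\|\chi_+f\|\ge\nu/2.$$
Multiplication by $\psi_+$ moves frequencies by at most $\pi\ell$. Therefore
$$\|\psi_+f\|=\|B_n\psi_+f\|\le\|B_n\psi_+\chi_+f\|+1\le\|B_{n+\ell}\chi_+f\|+1\le2.$$
It follows that $\|\psi\chi_+f\|\ge\nu/2-3$.

Now let $p=\mathcal A^*f$. Taking adjoints of the relations in Step 1 shows that $p\in\operatorname{Ran}Q_n$ and
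$$\epsilon\|p\|\le C,\qquad\|\chi p-\mathcal A^*\chi_+f\|\le C,\qquad\|Q_m\chi p\|\le C.$$
Using the decay of $\psi$ on $(w,\infty)$, we also get
$$\|\chi p\|\ge\|\psi f\|_{(0,w)}-C\ge\nu/2-C.$$
Thus $\mu^\epsilon_{m,n}\ge c\nu-C$. A constant test function gives $\mu^\epsilon_{m,n}\ge c$. Together these imply
$$\mu^\epsilon_{m,n}\ge c\,\mu_*\Big(\frac{m+\ell}{n-\ell},\epsilon\Big). \tag{5.4}$$

**Step 4: conclusion.** The ratios in (5.3) and (5.4) equal $\gamma+O((1+s)/n)$. Near $\gamma$, the derivative of $\log\Lambda$ in its first argument is $O(1+s)$. Theorem 3.1 now gives (5.1).

If $\epsilon$ is small and $n\ge s^2$, then (5.1) applies to every threshold in $[\epsilon^2,1]$, with a uniformly bounded right-hand side. Lemmas 2.1 and 2.2 give the last assertion. ∎

For the exponent alone, less is needed. By (5.1), $\mu^\epsilon_{\gamma n,n}=\epsilon^{-\beta+o(1)}$ whenever $\epsilon\to0$ and $n/\log(1/\epsilon)\to\infty$.

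## 6 Lipschitz domains

Throughout this section we use the Fourier frame and regard $D$ as a torus.

### 6.1 A bound for all truncations

**Theorem 6.1.** *Let $\Omega$ be a Lipschitz domain. There is $C=C(\Omega,K)$ such that, for all $\gamma>1$ and $0<\epsilon\le1$,*
$$\mu_*(\gamma,\epsilon)\le\liminf_{n\to\infty}\mu^\epsilon_{\gamma n,n}\le\sup_{n\ge1}\mu^\epsilon_{\gamma n,n}\le C\epsilon^{-C/\gamma}.$$

*Proof.* By Rademacher's theorem, the boundary is differentiable at some point. Propositions 4.3 and 3.3 then give the first inequality.

Since $\mu\le1/\epsilon$ always, it suffices to prove the last inequality for $\gamma\ge2$. Put $m=\gamma n$, and let $p\in\operatorname{Ran}Q_n$ satisfy $\|p\|_\Omega+\epsilon\|p\|=1$.

**Step 1: growth away from $\Omega$.** On an interval, the least eigenvalue of the Fourier Gram matrix of degree $n$ is at least $e^{-Cn}$ (see [3] and [1, §4.3]). Taking tensor products on a cube inside $\Omega$ gives $\|p\|\le e^{C_1n}$ for some $C_1\ge1$. Hence
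$$\|p\|\le e^L,\qquad L=\min\{1+s,\ C_1n\}.$$
Let $\Omega_\tau$ be the set of points at distance less than $\tau$ from $\Omega$. We claim that
$$\|p\|_{\Omega_\tau}\le C\exp\big(C_2\sqrt{nL\tau}\big),\qquad\tau>0. \tag{6.1}$$

The Lipschitz charts provide finitely many open sets $E_i\subset\Omega$, unit vectors $v_i$ and a number $\tau_0>0$ such that
$$E_i+xv_i\subset\Omega\quad(0\le x\le\tau_0),\qquad\Omega_\tau\setminus\Omega\subset\bigcup_i(E_i-C\tau v_i)\quad(0<\tau\le\tau_0).$$
The function $u(z)=\log\|p(\cdot+zv_i)\|_{E_i}$ is subharmonic on $\mathbb C$. It is at most $0$ on $[0,\tau_0]$, and Parseval's identity gives $u(z)\le L+Cn|\operatorname{Im}z|$.

Put $r=\tau_0L/(C_1n)\le\tau_0$, so that $u\le CL$ on $|z|\le r$. In this disc slit along $[0,r]$, the harmonic measure of the circle at $-x$ is $\frac4\pi\arctan\sqrt{x/r}$. The two-constants theorem yields
$$u(-x)\le CL\sqrt{x/r}\le C\sqrt{nLx},\qquad0<x<r.$$
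For $x\ge r$ the same bound follows from $u(-x)\le L$. This proves (6.1) for $\tau\le\tau_0$. For larger $\tau$, use $L\le\sqrt{C_1nL}$.

**Step 2: a positive multiplier.** Fix a smooth $\Theta\ge0$ on $\mathbb R^d$ with spectrum in $\frac\pi2K$, such that $\Theta(0)=1$ and $\Theta(t)\le Ce^{-\sqrt{|t|}}$. For example, take the normalized square of the Fourier transform of an even, nonnegative bump of Gevrey order $3/2$ supported in $\frac\pi4K$. Define
$$j=\lceil64C_2^2L/\gamma\rceil,\qquad\varphi(t)=m^d\,\Theta(mt/j)^j,\qquad w=\varphi*\chi,$$
where $\chi$ is extended periodically. Then $w\ge0$ and $w\in\operatorname{Ran}Q_{m/2}$. Since $n\le m/2$, we have $wp\in\operatorname{Ran}Q_m$.

For $|t|\le c/m$ we have $\Theta(mt/j)\ge1-1/(2j)$, and so $\varphi(t)\ge m^d/2$. A Lipschitz domain fills a fixed proportion of every small ball centred in it. Hence $w\ge c$ on $\Omega$. At distance at least $\tau\ge0$ from $\Omega$,
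$$w\le C^j\int_{|y|\ge m\tau}e^{-\sqrt{j|y|}}\,dy\le C^{j+1}e^{-\sqrt{jm\tau}/2}.$$

Sum over the shells $i/m\le\operatorname{dist}(t,\Omega)<(i+1)/m$. By (6.1) and $C_2\sqrt{L/\gamma}\le\sqrt j/8$,
$$\|wp\|\le C^{j+1}\sum_{i\ge0}\exp\Big(\tfrac18\sqrt{j(i+1)}-\tfrac12\sqrt{ji}\Big)\le e^{Cj}\le C\epsilon^{-C/\gamma}.$$

**Step 3: duality.** Since $wp\in\operatorname{Ran}Q_m$,
$$c\|p\|_\Omega^2\le\langle\chi p,wp\rangle=\langle Q_m\chi p,wp\rangle\le C\epsilon^{-C/\gamma}\|Q_m\chi p\|.$$
If $\|p\|_\Omega\ge1/2$, this bounds the quotient in (2.1) by $C\epsilon^{-C/\gamma}$. Otherwise $\|p\|_\Omega\le\epsilon\|p\|$, and the quotient is at most $1$. ∎

Now let $\gamma$ depend on $\epsilon$. By Theorem 6.1, Theorem 3.1, (3.4) and $\beta\ge1/(\pi\gamma)$, the quantity $\sup_n\max\{\kappa,\lambda\}$ stays bounded as $\epsilon\to0$ if and only if $\gamma\gtrsim\log(1/\epsilon)$. So for large $N$, the well-conditioned approximation of [1, §6] needs on the order of $N\log^d(1/\epsilon)$ rows in this frame, and that many suffice.

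### 6.2 Sharp corners

For $m\ge n$ we have $\|\chi p\|^2\le\|Q_m\chi p\|\,\|p\|$, and hence $\mu^\epsilon_{m,n}\le(2\epsilon)^{-1/2}$. A single corner can make this exponent almost sharp, however large the fixed ratio $\gamma$ is.

**Theorem 6.2.** *Let $d=2$, $\gamma>1$ and $0<\eta<1/2$. There is $\delta_0=\delta_0(K,\gamma,\eta)>0$ with the following property. Suppose that near some boundary point, $\Omega$ is congruent to the wedge $\Gamma=\{(x,y):|y|<\delta x\}$ near its vertex, where $0<\delta\le\delta_0$. Then*
$$\liminf_{n\to\infty}\mu^\epsilon_{\gamma n,n}\ge\delta^{3/2}\epsilon^{-1/2+\eta},\qquad0<\epsilon\le\delta^3.$$

*Proof.* By Proposition 4.3, it suffices to bound $\mu(\Gamma,S;\gamma,\epsilon)$ from below, where $S$ is a rotation of $\pi K$. After a dilation, we may assume that $[-1,1]^2\subset S$ and $\gamma S\subset[-R,R]^2$, with $R=R(K,\gamma)$. We take $\delta<1$. The constants below depend only on $R$.

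For $k\ge1$, let $\mathcal L_k$ be the Legendre polynomial with $\mathcal L_k(1)=1$, and put
$$\psi(x)=\operatorname{sinc}\Big(\frac x{8k}\Big)^{8k},\qquad f(x,y)=\Big(\frac{\delta x}k\Big)^k\mathcal L_k\Big(\frac y{\delta x}\Big)\,\psi(x)\psi(y).$$
The factor in front of $\psi(x)\psi(y)$ is a polynomial, bounded in modulus by $C^k((|x|+|y|)/k)^k$. The function $\psi$ has spectrum in $[-1,1]$, and
$$0\le\psi\le1,\qquad\int(1+|x|/k)^{2k+1}\psi(x)\,dx\le C^k.$$
Hence $f\in\operatorname{Ran}B_S$ and $\|f\|\le C^k$. Integrating over $k\le x\le2k$ gives
$$\|f\|_\Gamma\ge C^{-k}\delta^{k+1/2}.$$

Let $\xi\in\gamma S$. By Bernstein's inequality, the $k$th derivative of $\psi(y)e^{-i\xi_2y}$ is bounded by $(R+1)^k$. We may subtract its Taylor polynomial of degree $k-1$, by orthogonality of $\mathcal L_k$. For $x>0$ this gives
$$\left|\int_{-\delta x}^{\delta x}\mathcal L_k\Big(\frac y{\delta x}\Big)\psi(y)e^{-i\xi_2y}dy\right|\le2\delta x\,\frac{((R+1)\delta x)^k}{k!}.$$
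Integrating in $x$, we find that the Fourier transform of $\chi_\Gamma f$ is bounded on $\gamma S$ by $C^k\delta^{2k+1}$. Thus $\|B_{\gamma S}\chi_\Gamma f\|\le C^k\delta^{2k+1}$, and for some $C_3=C_3(R)>1$,
$$\mu(\Gamma,S;\gamma,\epsilon)\ge(C_3\delta)^{-k}\qquad\text{whenever }\epsilon\le\delta^{2k+1}.$$

Choose $\delta_0$ with $C_3\le\delta_0^{-2\eta}$, and take the largest admissible $k$. Then $\delta^{2k+3}<\epsilon$, so
$$(C_3\delta)^{-k}\ge(\delta^{2k})^{-1/2+\eta}\ge\delta^{3/2}\epsilon^{-1/2+\eta}.\qquad∎$$

If $\eta<1/2-\beta$, this lower bound exceeds $\mu_*(\gamma,\epsilon)$ by a power of $\epsilon$. Hence the arcsine law fails for sufficiently thin triangles.

### 6.3 Nonconsecutive rows

Our lower bounds assume that the rows are the leading ones. We finish by showing that the power loss comes from their limited frequency range, and can be avoided with few rows. For a finite set $J\subset\mathbb Z^d$, define $G_{J,n}$ and $\mu^\epsilon_{J,n}$ by using $J$ in place of $I_m$. Lemma 2.1 remains valid.

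**Proposition 6.3.** *Let $\Omega$ be a Lipschitz domain, and fix $0<\eta,\epsilon\le1$. For all sufficiently large $n$, there is a set $J\supset I_n$ with $|J|\le(1+\eta)N$ such that*
$$\mu^\epsilon_{J,n}\le C(\Omega,K)\,\eta^{-1/2}\big(1+\log(1/\epsilon)\big)^{d/2}.$$

*Proof.* Take $\gamma=2(1+s)$, so that $\mu^\epsilon_{\gamma n,n}\le C$ by Theorem 6.1. Put $G=G_{\gamma n,n}$, $\alpha=(1+\eta/3)^{1/d}$ and $\theta=\eta/(3\gamma^d)$. Let $J$ contain $I_{\alpha n}$, and include each index of $I_{\gamma n}\setminus I_{\alpha n}$ independently with probability $\theta$. Then $|J|\le(1+\eta)N$ with probability tending to one.

For a Lipschitz domain, $\|\chi(\cdot+h)-\chi\|^2\le C|h|$. By Jackson's inequality, each row $r_j$ of $G$ with $j\notin I_{\alpha n}$ satisfies
$$\|r_j\|^2\le\|\chi-Q_{(\alpha-1)n}\chi\|^2=:v_n=O(1/n).$$

For these $j$, let $X_j=(\mathbf 1_{j\in J}-\theta)r_j^*r_j$. These matrices are independent, Hermitian and centred. Since $\|G\|\le1$, they satisfy $\|X_j\|\le v_n$ and $\|\sum_j\mathbb EX_j^2\|\le v_n$. Under these conditions, the matrix Bernstein inequality [13] gives
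$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|\ge x\Big)\le2N\exp\Big(-\frac{x^2}{2v_n(1+x/3)}\Big).$$
For $x=\theta\epsilon^2$ the right-hand side tends to zero. Since $\theta\le1/2$, with probability tending to one we have
$$G_{J,n}^*G_{J,n}+\epsilon^2I\ \ge\ \theta G^*G+(1-\theta)\epsilon^2I\ \ge\ \theta(G^*G+\epsilon^2I).$$
Hence $\mu^\epsilon_{J,n}\le C\theta^{-1/2}$ for some admissible $J$. ∎

## 7 Conclusions and further research

For Fourier and Legendre frames on $C^1$ domains, the accuracies $\sqrt\epsilon$ and $\epsilon$ of [1] are the two ends of a continuous scale. In the limit of large degree, a ratio $\gamma$ gives the worst-case exponent $1-\pi^{-1}\arcsin(1/\gamma)$. The loss arises at the boundary, where the problem reduces to a half-line. It is a property of the data, so no other regularization removes it.

Several questions remain. First, we have a quantitative threshold for $n$ only for the Fourier frame on an interval, and we do not know whether a polylogarithmic degree suffices for curved boundaries. Second, our results bound the exponent of a planar corner but do not determine it as a function of the angle. Third, Proposition 6.3 is asymptotic and uses random rows. An explicit choice that works at moderate $n$ would be useful in computations.
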